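# A Bounded-Index Dual Approach for Quadratic Programs with Few Exact Quadratic Constraints and Many Approximate Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a quadratic function subject to $p$ quadratic constraints, one of which is the unit ball, and $m$ linear inequalities. We enlarge the domain of the canonical dual by admitting Lagrangians with at most $k$ negative eigenvalues. For fixed $p$, every solution of the resulting relaxation can be moved to a point that satisfies the quadratic constraints exactly and lies within distance $O(\sqrt{\log m/k})$ of each half-space. This rate is sharp. We then design an algorithm that runs in polynomial time for fixed $p$ and fixed $\varepsilon>0$, with $m$ arbitrary. On a feasible instance, its output satisfies the quadratic constraints exactly, lies within $\varepsilon$ of each half-space, and has value at most the optimum plus $\delta$. The time is polynomial in $\log(1/\delta)$. No further convexity, constraint qualification or simultaneous diagonalization is assumed.

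**Keywords:** quadratic programming, canonical duality, boundarification, computational complexity

## §1 Introduction

We consider the program $(\mathcal P)$:

$$\begin{aligned}\nu=\ \min\quad & P(x)=\tfrac12x^TQx+f^Tx\\ s.t.\quad & g_j(x)=\tfrac12x^TB_jx+q_j^Tx-\mu_j\le0,\quad j=1,\dots,p,\\ & Ax\le b,\end{aligned}\tag{1-1}$$

where $x\in\mathbb R^n$, the matrices $Q,B_j$ are symmetric, and $A$ has $m\ge2$ nonzero rows $a_i^T$. We assume that $g_1(x)=\|x\|^2-1$. The other quadratic functions are arbitrary. Denote

$$S=\{x\mid g_j(x)\le0\ \ \forall j\},\qquad K_\varepsilon=\{x\mid a_i^Tx\le b_i+\varepsilon\|a_i\|\ \ \forall i\},\qquad K=K_0 .$$

The problem is NP-hard even for $p=1$ [2]. It is polynomially solvable to any accuracy when $p$ and $m$ are both fixed, by work of Barvinok [3], Grigoriev and Pasechnik [4], and Bienstock [5]. When $m$ grows, the polynomial algorithms known to us need additional structure. Examples are ball constraints met by only polynomially many faces of $K$ [6], non-intersecting cuts [7], a dimension condition on the lowest eigenspace [8][2], and, for approximation over a polytope, a fixed number of negative eigenvalues [9]. Semidefinite rounding allows many centred convex constraints, but loses a factor $O(\log m)$ in the objective [10].

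Wang [1] applied the canonical dual approach to a program with one quadratic constraint $\frac12x^TBx\le\mu$ and linear constraints, using multipliers with $\lambda B+Q\succ0$. One such multiplier and an upper bound on $\nu$ confine the optimal solutions to an ellipsoid. After an affine change of variables, that program is therefore a case of $(\mathcal P)$ with $p=2$. When the dual solution does not give a minimizer directly, [1] repairs it by a "boundarification" step along a vector $\tilde x$ with $(\lambda B+Q)\tilde x=0$ and $A\tilde x=0$. With many linear constraints, such a vector seldom exists.

This suggests a question. *What can boundarification achieve if the Lagrangian may have a few negative eigenvalues, and $A\tilde x$ only has to be small?* We show that, for fixed $p$, allowing $O(\varepsilon^{-2}\log m)$ negative eigenvalues makes it succeed on every instance, with tolerance $\varepsilon$ (Theorem 3.3).

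Our main result, Theorem 5.2, turns this into a deterministic algorithm. On a feasible rational instance it finds

$$x\in S\cap K_\varepsilon\quad\text{with}\quad P(x)\le\nu+\delta$$

in time

$$m^{O(p^2\varepsilon^{-2}\log(2/\varepsilon))}\,L^{c_p}.\tag{1-2}$$

Here $L$ is the bit length of the input, including $\varepsilon$ and $\delta$. Throughout, $c_p$ denotes constants that depend only on $p$.

Thus the polynomial solvability in [3][4][5] survives the addition of any number of linear inequalities, provided that these are met to a fixed tolerance. To our knowledge this is new already for the two-ellipsoid (CDT) problem with linear constraints. Unless P=NP, one cannot take $\varepsilon=0$ [2]. Nor can $p$ be unrestricted, since quadratic equations express binary variables.

Several ingredients have precedents. Agrachev and Lerario [11] sort multipliers by index to compute the homology of sets defined by quadratic inequalities. Combinations with one negative eigenvalue describe certain convex hulls [12][13]. Laying a grid on a negative eigenspace is the method of [9]. The alternative between searching a small eigenspace and finding a special vector in a large one appears in [14]. The new difficulty here is that the $B_j$ need not commute. The negative eigenspace then moves with the multiplier, while the quadratic constraints must hold without error.

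The relaxation is formed in §2 and related to primal solutions in §3. The algorithm is built in §4 and analysed in §5. Examples are given in §6 and conclusions in §7.

## §2 The Bounded-Index Relaxation

Until Theorem 5.2 we only look for a point of $S\cap K$. The objective will enter as one more constraint $P(x)\le t$.

For $\lambda\in\mathbb R^p$, write $g_\lambda=\sum_j\lambda_jg_j$, $B(\lambda)=\sum_j\lambda_jB_j$ and $q(\lambda)=\sum_j\lambda_jq_j$. Let $g=(g_1,\dots,g_p)$ and

$$F(u)=\big(\tfrac12u^TB_1u,\dots,\tfrac12u^TB_pu\big),$$

so that $F_1(u)=\|u\|^2$. Inequalities between vectors are componentwise.

The *index* $\operatorname{ind}M$ of a symmetric matrix is its number of negative eigenvalues. It equals the least codimension of a subspace on which $M$ is positive semidefinite. It is therefore subadditive, and the condition $\operatorname{ind}M\le k$ is closed.

Let $\Delta$ be the unit simplex of $\mathbb R^p$. For an integer $k\ge0$, define

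$$\Lambda_k=\{\lambda\in\Delta\mid \operatorname{ind}B(\lambda)\le k\},\qquad \gamma_k(y)=\max_{\lambda\in\Lambda_k}g_\lambda(y),\qquad S_k=\{y\mid\gamma_k(y)\le0\}.\tag{2-3}$$

The set $\Lambda_k$ is compact and contains $(1,0,\dots,0)$. Level $k=0$ uses only convex Lagrangians, as the canonical dual does.

**Lemma 2.1.** *(Weak Duality) We have $g_1\le\gamma_0\le\gamma_1\le\dots\le\gamma_n=\max_jg_j$. Hence $S_0\supseteq S_1\supseteq\dots\supseteq S_n=S$.*

**Proof** The sets $\Lambda_k$ increase with $k$, and $\Lambda_n=\Delta$. $\square$

## §3 Primal-Dual Relationship

### §3.1 Boundarification

The first lemma is an alternative of Bohnenblust type; compare [15][11]. We prove the form that we need.

**Lemma 3.1.** *Let $N\subseteq\mathbb R^n$ be a subspace and $w\in\mathbb R^p$. If no $u\in N$ satisfies $F(u)<w$, then some $\lambda\in\Delta$ satisfies $\lambda^Tw\le0$ and $\operatorname{ind}B(\lambda)\le\operatorname{codim}N+p-1$.*

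**Proof** Put $s_j(u)=F_j(u)-w_j$. For $\beta>0$, the function

$$\psi(u)=\beta^{-1}\ln\sum_je^{\beta s_j(u)}$$

is at least $\max_js_j(u)$. So it is nonnegative on $N$, and it is coercive because $s_1(u)=\|u\|^2-w_1$. Let $u$ minimize $\psi$ on $N$, and let $\lambda\in\Delta$ be proportional to $(e^{\beta s_j(u)})_j$. Then

$$\nabla\psi(u)=B(\lambda)u,\qquad \nabla^2\psi(u)=B(\lambda)+\beta\sum_j\lambda_jd_jd_j^T,\qquad d_j=B_ju-B(\lambda)u .$$

Since $\sum_j\lambda_jd_j=0$, the $d_j$ span a space of dimension at most $p-1$. By the second-order condition, $B(\lambda)$ is positive semidefinite on $N\cap\{d_1,\dots,d_p\}^\perp$. This gives the bound on the index.

The first-order condition gives $u^TB(\lambda)u=0$, that is, $\lambda^TF(u)=0$. Hence

$$-\lambda^Tw=\sum_j\lambda_js_j(u)=\psi(u)+\beta^{-1}\sum_j\lambda_j\ln\lambda_j\ge-\beta^{-1}\ln p .$$

Any limit point of $\lambda$ as $\beta\to\infty$ has both properties. $\square$

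For vectors $y,u_1,\dots,u_{i-1}$, denote

$$N(y;u_1,\dots,u_{i-1})=\{u\mid \nabla g_j(y)^Tu=0,\ \ u_l^TB_ju=0\quad\forall j\le p,\ l<i\}.$$

**Lemma 3.2.** *Let $r\ge1$, $k=p(r+1)$ and $\gamma_k(y)<\alpha$. For every $i\le r$ and all vectors $u_1,\dots,u_{i-1}$, there is $u_i\in N(y;u_1,\dots,u_{i-1})$ with $g(y)+F(u_i)<\alpha\mathbf 1$.*

**Proof** The subspace has codimension at most $pr$. The vector $w=\alpha\mathbf 1-g(y)$ satisfies $\lambda^Tw>0$ for all $\lambda\in\Lambda_k$. Apply Lemma 3.1. $\square$

Choosing vectors successively so that they are orthogonal for several forms is a classical device; see for example [16]. We use it through the following identity, valid for all signs $s\in\{\pm1\}^r$:

$$g_j\Big(y+\frac1{\sqrt r}\sum_is_iu_i\Big)=\frac1r\sum_i\big(g_j(y)+F_j(u_i)\big)+\frac1{\sqrt r}\sum_is_i\nabla g_j(y)^Tu_i+\frac1r\sum_{l<i}s_ls_i\,u_l^TB_ju_i.\tag{3-4}$$

For the vectors of Lemma 3.2, the last two sums vanish. The signs are then free to serve the linear constraints.

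Suppose that the Gram matrix of $u_1,\dots,u_r$ has norm at most $\rho$. Then some $s\in\{\pm1\}^r$ satisfies

$$\max_{h\le m}\ \frac{a_h^T}{\|a_h\|}\Big(\frac1{\sqrt r}\sum_is_iu_i\Big)\le\sqrt{\frac{2\rho\ln m}{r}}.\tag{3-5}$$

Indeed, choose $s$ uniformly at random and call the $m$ quantities $X_h$. For a unit vector $a$ we have $\sum_i(a^Tu_i)^2\le\rho$, so $\mathbb Ee^{tX_h}\le e^{\rho t^2/(2r)}$. Hence $\mathbb E\max_hX_h\le t^{-1}\ln m+\rho t/(2r)$ for all $t>0$. Minimizing over $t$ gives (3-5).

**Theorem 3.3.** *(Boundarification) Let $r\ge1$, $k=p(r+1)$ and $y\in S_k$. Then there is $x\in S$ with*

$$a_i^T(x-y)\le\varepsilon\|a_i\|\quad(i=1,\dots,m),\qquad \varepsilon=\sqrt{2\ln m/r}.$$

*In particular, if $S_k$ meets $K$, then $S$ meets $K_\varepsilon$.*

**Proof** Fix $\alpha>0$ and choose $u_1,\dots,u_r$ successively by Lemma 3.2. Since $g_1(x)=\|x\|^2-1$, these vectors are mutually orthogonal and $\|u_i\|^2<1+\alpha$. Choose signs by (3-5) with $\rho=1+\alpha$. By (3-4), the resulting point $x_\alpha$ satisfies $g(x_\alpha)<\alpha\mathbf 1$. These points stay bounded as $\alpha\to0$, and any limit point is the required $x$. $\square$

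### §3.2 A Stationary Pair

The set $S_k$ is still nonconvex. Its advantage over $S$ is that a strongly convex function can be minimized over it with a multiplier of small index. We use penalties, so that no constraint qualification is needed.

Suppose $K\ne\emptyset$. For $0<\eta<1$, put

$$\Phi(y)=\|y\|^2+\eta^{-2}\operatorname{dist}(y,K)^2.$$

This function is strongly convex with modulus 2. Its gradient $2y+2\eta^{-2}(y-\operatorname{proj}_Ky)$ is Lipschitz with constant $\kappa=4\eta^{-2}$.

**Lemma 3.4.** *Suppose $S\cap K\ne\emptyset$ and $\alpha>0$. There are $\bar y\in\mathbb R^n$ and $\bar\lambda\ge0$ such that $\gamma_k(\bar y)<\alpha$ and*

$$\|\bar y\|\le1,\qquad\operatorname{dist}(\bar y,K)\le\eta,\qquad \operatorname{ind}B(\bar\lambda)\le pk,\qquad\nabla\Phi(\bar y)+\nabla g_{\bar\lambda}(\bar y)=0.\tag{3-6}$$

**Proof** Let $C=(2/\alpha)\operatorname{conv}(\Lambda_k\cup\{0\})$ and

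$$\Psi(y)=\Phi(y)+\max_{\lambda\in C}g_\lambda(y)=\Phi(y)+(2/\alpha)\max\{\gamma_k(y),0\}.$$

This function is continuous and coercive, and it is at most 1 on $S\cap K$. A global minimizer $\bar y$ therefore satisfies $\|\bar y\|\le1$, $\operatorname{dist}(\bar y,K)\le\eta$ and $\gamma_k(\bar y)\le\alpha/2$.

Let $\bar C$ be the compact convex set of maximizers of $g_\lambda(\bar y)$ in $C$. By Danskin's formula, the derivative of $\Psi$ at $\bar y$ in a direction $d$ is

$$\max_{\lambda\in\bar C}\ \big(\nabla\Phi(\bar y)+\nabla g_\lambda(\bar y)\big)^Td .$$

This is nonnegative for every $d$. By separation, $\nabla\Phi(\bar y)+\nabla g_{\bar\lambda}(\bar y)=0$ for some $\bar\lambda\in\bar C$.

By Carathéodory's theorem for cones, $\bar\lambda$ is a nonnegative combination of at most $p$ elements of $\Lambda_k$. Subadditivity gives $\operatorname{ind}B(\bar\lambda)\le pk$. $\square$

The last equation of (3-6) can be written as $(2I+B(\bar\lambda))\bar y=-(q(\bar\lambda)+A^T\sigma)$ with $\sigma\ge0$. This is the canonical primal-dual relation of [1], now with a matrix that may be indefinite.

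## §4 A Computational Method

We first compute a list containing a point near $\bar y$. Near that point we solve $\gamma_k(y)<\alpha$, and then we boundarify. From now on all data and parameters are rational, and $L$ includes their bit length.

We use the following published results. Algebraic points are given by real univariate representations. From these, signs of polynomials and binary approximations can be computed in polynomial time [17].

**(A)** [17] Given $s$ rational polynomials of degree at most $d$ in $\ell$ variables, one can compute a point realizing each of their realizable sign vectors. The time is $(sd)^{O(\ell)}$ times a polynomial in the bit length. For a fixed total number of variables, real quantifier elimination takes polynomial time.

**(B)** [4] Fix $\ell$. Let $G:\mathbb R^n\to\mathbb R^\ell$ have rational components of degree at most 2, and let $h$ be a rational polynomial of degree $d$ in $\ell$ variables. One can compute a finite subset of $\{x\mid h(G(x))=0\}$ that meets every connected component. The time is polynomial in $n$, $d$ and the bit length.

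**(C)** Convex quadratic programs are solvable in polynomial time [18]. A spectral decomposition of a rational symmetric matrix can be approximated in time polynomial in its length and the number of digits required [19].

### §4.1 Compute a List of Multipliers

The multiplier $\bar\lambda$ may be exponentially large, so a uniform grid would be too big. We approximate the graph of $\nabla g_\lambda$ instead of $\lambda$ itself.

**Lemma 4.1.** *Given $R\ge1$ and $0<\tau<1$, one can compute in time $(LR/\tau)^{O(p)}$ a set $\mathcal L\subset\mathbb Q^p$ with the following property. Whenever $\lambda\in\mathbb R^p$ and $\|(y,\nabla g_\lambda(y))\|\le R$, there are $\lambda'\in\mathcal L$ and $y'\in\mathbb R^n$ with*

$$\|y'-y\|\le\tau,\qquad\|\nabla g_{\lambda'}(y')-\nabla g_\lambda(y)\|\le\tau,\qquad\operatorname{ind}(B(\lambda')+I)\le\operatorname{ind}B(\lambda).$$

**Proof** The graph of $\nabla g_\lambda$ is an affine subspace of $\mathbb R^{2n}$. The orthogonal projection onto it sends $(\xi,\zeta)$ to $(v,B(\lambda)v+q(\lambda))$, where

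$$v=(I+B(\lambda)^2)^{-1}\big(\xi+B(\lambda)(\zeta-q(\lambda))\big).$$

Write this projection as $z\mapsto\Pi(\lambda)z+o(\lambda)$. Each entry of $\Pi$ and $o$ is a polynomial of degree $O(n)$ divided by $\det(I+B(\lambda)^2)>0$. The entries of $\Pi$ lie in $[-1,1]$. If the graph contains a point of norm at most $R$, then $\|o(\lambda)\|\le R$.

Put $\theta=\tau/(8nR)$. For each entry $e(\lambda)$ and each integer $l$ with $|l|\le R/\theta+1$, take the numerator of $e(\lambda)-l\theta$. Add the coefficients of the characteristic polynomial of $B(\lambda)$. Apply (A) to this family of polynomials in $p$ variables.

Let $\lambda$ and $z=(y,\nabla g_\lambda(y))$ be as in the statement, and let $\lambda''$ be a sample point with the same signs as $\lambda$. Corresponding entries at $\lambda$ and $\lambda''$ differ by at most $\theta$. Since $z=\Pi(\lambda)z+o(\lambda)$,

$$\|\Pi(\lambda'')z+o(\lambda'')-z\|\le2n\theta R+\sqrt{2n}\,\theta\le\tau/2 .$$

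Define $y'$ by $\Pi(\lambda'')z+o(\lambda'')=(y',\nabla g_{\lambda''}(y'))$. Descartes' rule of signs is exact for real-rooted polynomials, so $\operatorname{ind}B(\lambda'')=\operatorname{ind}B(\lambda)$.

Finally, round every sample point $\lambda''$ to a rational $\lambda'$ with

$$(R+1)\|B(\lambda'-\lambda'')\|+\|q(\lambda'-\lambda'')\|\le\tau/2 .$$

This changes the gradient at $y'$ by at most $\tau/2$, and it ensures $B(\lambda')+I\succeq B(\lambda'')$. The rounded points form $\mathcal L$. $\square$

### §4.2 Compute a List of Centres

**Lemma 4.2.** *Let $K\ne\emptyset$ and $k\ge1$. In time $(2/\eta)^{O(pk)}L^{O(p)}$ one can compute a set $\mathcal Y\subset\mathbb Q^n$ such that, for every pair $(\bar y,\bar\lambda)$ satisfying (3-6), some $\tilde y\in\mathcal Y$ has $\|\tilde y-\bar y\|<\eta$.*

**Proof** Apply Lemma 4.1 with $R=5/\eta$ and $\tau=\eta^3/24$. Keep those $\lambda'\in\mathcal L$ with $\operatorname{ind}(B(\lambda')+I)\le pk$.

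For each of them, let $E$ be the sum of the eigenspaces of $B(\lambda')$ with eigenvalues below $-1$. Then $\dim E\le pk$. Let $J$ be the orthogonal projector onto $E^\perp$. A cubic grid gives $(2/\tau)^{O(pk)}$ points $z\in E$ such that every point of $E$ of norm at most 2 is within $\tau$ of one of them.

The function $W=\Phi+g_{\lambda'}$ is strongly convex with modulus 1 on $z+E^\perp$. Let $y(\lambda',z)$ be its minimizer there. We put in $\mathcal Y$ a rational point within $\eta/2$ of each $y(\lambda',z)$.

Now let $(\bar y,\bar\lambda)$ satisfy (3-6). Then $\|\nabla g_{\bar\lambda}(\bar y)\|=\|\nabla\Phi(\bar y)\|\le4/\eta$. So Lemma 4.1 supplies $y'$ and a retained $\lambda'$. Stationarity of $\bar y$ gives

$$\|\nabla W(y')\|\le(\kappa+1)\tau .$$

Choose a grid point $z$ within $\tau$ of $(I-J)y'$, and put $y''=z+Jy'$. The vector $y''-y'$ has norm at most $\tau$ and lies in $E$, which is invariant under $B(\lambda')$. Hence $J\nabla g_{\lambda'}(y'')=J\nabla g_{\lambda'}(y')$, however large $\lambda'$ is. It follows that

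$$\|J\nabla W(y'')\|\le(2\kappa+1)\tau .$$

Strong convexity gives $\|y(\lambda',z)-y''\|\le(2\kappa+1)\tau$. Therefore

$$\|y(\lambda',z)-\bar y\|\le(2\kappa+3)\tau\le11\eta^{-2}\tau<\eta/2 .$$

It remains to compute the approximations. Substitute $y=z+Ju$ and minimize

$$\|y\|^2+g_{\lambda'}(y)+\eta^{-2}\|y-\xi\|^2+\|(I-J)u\|^2\qquad\text{over } u\in\mathbb R^n,\ A\xi\le b .$$

The feasible set is rational, and the quadratic part of the objective is at least $(\|u\|^2+\|\xi\|^2)/6$. Rounding the objective's coefficients to polynomially many digits therefore moves the minimizer by less than the required accuracy. Now (C) applies. $\square$

### §4.3 Two Subproblems without Linear Inequalities

Call $O\subseteq\mathbb R^\ell$ a *lower set* if $v\in O$ and $v'\le v$ imply $v'\in O$.

**Lemma 4.3.** *Fix $\ell$. Let $G:\mathbb R^n\to\mathbb R^\ell$ be a rational quadratic map. Let $O$ be an open lower set, given by a quantifier-free formula in densely encoded rational polynomials. In polynomial time one can find $y$ with $G(y)\in O$ or decide that none exists.*

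**Proof** Put $\tilde G(y,s)=(G_j(y)+s_j^2)_{j\le\ell}$. Since $O$ is a lower set, it suffices to solve $\tilde G(y,s)\in O$. Let $h$ be the product of the nonzero polynomials in the formula. The image of $\tilde G$ has interior, so $h\circ\tilde G$ is not the zero polynomial. Hence the open set $\tilde G^{-1}(O)$, if nonempty, contains a point where $h\circ\tilde G\ne0$.

Apply (B) to the equation $t\,h(\tilde G(y,s))=1$ in the variables $(y,s,t)$. On each connected component of its solution set, every polynomial of the formula has constant sign at $\tilde G(y,s)$. So it suffices to test the sample points. $\square$

The next lemma removes the last error in the quadratic constraints.

**Lemma 4.4.** *Fix $p$. Let $g_0(x)=\|x-x_0\|^2-\rho^2$ with $\rho>0$, and let $L'$ be the bit length of $g_0,\dots,g_p$. Put*

$$t^*=\min\{\max_{1\le j\le p}g_j(x)\mid g_0(x)\le0\}.$$

*Then either $t^*\le0$ or $t^*>2^{-(L')^{c_p}}$. In the first case, a point $x\in S$ with $g_0(x)\le0$ can be computed in polynomial time.*

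**Proof** Minimize $t$ subject to $g_0(x)\le0$ and $g_j(x)\le t$ for $j\ge1$. This problem satisfies the Mangasarian–Fromovitz condition. So an optimal $(x,t^*)$ extends to a solution of

$$\sum_{j=0}^p\lambda_j\nabla g_j(x)=0,\qquad\sum_{j=1}^p\lambda_j=1,\qquad\lambda_0g_0(x)=0,\qquad\lambda_j(g_j(x)-t)=0\ \ (j\ge1).\tag{4-7}$$

The sum of the squares of these equations is a polynomial of degree at most 4 in the quantities $t$, $\lambda_j$, $g_j(x)$ and $\nabla g_i(x)^T\nabla g_j(x)$. These are $O(p^2)$ functions of degree at most 2, so (B) applies to (4-7).

We claim that $t$ is constant on each connected component of the solution set. Join two points of a component by a semialgebraic path. Split the path into finitely many smooth open arcs, on each of which every $\lambda_j$ is either identically zero or nowhere zero. On such an arc,

$$\dot t=\sum_{j\ge1}\lambda_j\dot t=\sum_{j\ge1}\lambda_j\nabla g_j(x)^T\dot x=-\lambda_0\nabla g_0(x)^T\dot x=0 .$$

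The claim follows by continuity.

Thus $t^*$ is a coordinate of a sample point. It is then a root of a nonzero integer polynomial of polynomial bit length, and Cauchy's root bound gives the alternative. For the last statement, apply (B) to $\sum_{j=0}^p(g_j(x)+s_j^2)^2=0$. $\square$

### §4.4 The Scheme

Given $0<\varepsilon<1$, choose the parameters as follows.

- Put $\eta=\varepsilon/10$. Let $r$ be the least perfect square with $r\ge16\lceil\log_2m\rceil/\varepsilon^2$, and put $k=p(r+1)$.
- Choose $0<\alpha\le1/8$ so that $3\alpha$ is below the bound of Lemma 4.4 for $\rho=\eta/2$ and every $x_0\in(\eta/n)\mathbb Z^n$ with $\|x_0\|\le2$. These centres have polynomial bit length, so we can take $\log(1/\alpha)\le L^{c_p}$.
- Let $\Gamma\ge1$ bound every $2\|B_j\|$ and every $\|\nabla g_j(x)\|$ for $\|x\|\le2$. Put $\omega=\min\{\eta,\alpha/(3r\Gamma)\}$.

A hat denotes rounding to a fixed binary grid with Euclidean error at most $\omega$. Using one grid throughout keeps the bit lengths from growing in STEP 3.

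**STEP 0** If $K=\emptyset$, report $S\cap K=\emptyset$ and stop.

**STEP 1** Compute $\mathcal Y$ by Lemma 4.2, and discard its points outside $K_{2\eta}$.

**STEP 2** For each remaining $\tilde y$, look for $y$ with $\gamma_k(y)<\alpha$ and $\|y-\tilde y\|<\eta$. If all searches fail, report $S\cap K=\emptyset$ and stop. Otherwise round one such $y$ to $\hat y$.

**STEP 3** For $i=1,\dots,r$, find $u_i\in N(\hat y;\hat u_1,\dots,\hat u_{i-1})$ with $g(\hat y)+F(u_i)<2\alpha\mathbf 1$, and round it to $\hat u_i$.

**STEP 4** By enumeration, find $s\in\{\pm1\}^r$ such that $x'=\hat y+r^{-1/2}\sum_is_i\hat u_i$ lies in $K_{9\eta}$.

**STEP 5** Let $x_0$ be a point of $(\eta/n)\mathbb Z^n$ nearest to $x'$. Return a point $x\in S$ with $\|x-x_0\|\le\eta/2$.

## §5 Polynomial Solvability at a Fixed Tolerance

**Theorem 5.1.** *The scheme either returns a point of $S\cap K_\varepsilon$ or correctly reports that $S\cap K=\emptyset$. It runs in time (1-2).*

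**Proof** First, we show that a negative report is correct. Suppose $S\cap K\ne\emptyset$, and take $\bar y$ from Lemma 3.4. By Lemma 4.2, some $\tilde y\in\mathcal Y$ has $\|\tilde y-\bar y\|<\eta$. Since $\operatorname{dist}(\bar y,K)\le\eta$, this $\tilde y$ survives STEP 1. Then $y=\bar y$ is a solution in STEP 2.

Next, suppose that STEP 2 succeeds. We show that the remaining steps succeed as well. By Lemma 2.1, $\|y\|^2<1+\alpha$. Hence $\gamma_k(\hat y)<\alpha+\Gamma\omega<2\alpha$. Also $\hat y\in K_{4\eta}$. Lemma 3.2 shows that every $u_i$ in STEP 3 exists, and the constraint $j=1$ gives $\|u_i\|^2<1+2\alpha$.

All these vectors and their roundings have norm at most 2. So for all $j$ and all $l<i$,

$$|F_j(\hat u_i)-F_j(u_i)|\le\Gamma\omega,\qquad|\nabla g_j(\hat y)^T\hat u_i|\le\Gamma\omega,\qquad|\hat u_l^TB_j\hat u_i|\le\Gamma\omega.\tag{5-8}$$

By (3-4) and (5-8), every choice of signs gives

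$$g_j(x')<2\alpha+(1+\sqrt r+r/2)\Gamma\omega\le3\alpha,\qquad j=1,\dots,p.\tag{5-9}$$

By (5-8) with $j=1$, the Gram matrix of the $\hat u_i$ has norm at most $1+2\alpha+r\Gamma\omega\le2$. Since $\sqrt{4\ln m/r}\le\varepsilon/2=5\eta$, inequality (3-5) supplies the signs required in STEP 4.

In STEP 5 we have $\|x_0-x'\|\le\eta/2$, and (5-9) gives $\|x_0\|\le2$. By (5-9) again, the number $t^*$ of Lemma 4.4 is less than $3\alpha$. The choice of $\alpha$ forces $t^*\le0$, so $x$ exists and can be computed. Finally $\|x-x'\|\le\eta$, so $x\in K_{10\eta}=K_\varepsilon$.

It remains to bound the time. Since $pk=O(p^2\varepsilon^{-2}\log m)$, STEP 1 fits within (1-2).

In STEP 2, apply Lemma 4.3 with $G(y)=(g(y),\|y-\tilde y\|^2)$ and

$$O=\{(v,d)\in\mathbb R^{p+1}\mid d<\eta^2,\ \ \lambda^Tv<\alpha\ \ \forall\lambda\in\Lambda_k\}.$$

This is a lower set, and it is open because $\Lambda_k$ is compact. By Descartes' rule, membership of $\lambda\in\Delta$ in $\Lambda_k$ depends only on the signs of the coefficients of the characteristic polynomial of $B(\lambda)$. By (A), we can list the realizable sign vectors and then eliminate $\lambda$. This gives a quantifier-free formula for $O$ in time $L^{c_p}$. Each search in STEP 2 therefore takes time $L^{c_p}$.

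STEP 3 consists of $r$ applications of Lemma 4.3, each in a rational basis of the relevant subspace and with $O$ a translated open orthant. STEP 4 tests $2^r=m^{O(\varepsilon^{-2})}$ rational points. STEP 5 is one application of Lemma 4.4. $\square$

**Theorem 5.2.** *(Main result) For each $p$ there is a deterministic algorithm with the following property. Its input is a rational instance of $(\mathcal P)$, with $g_1(x)=\|x\|^2-1$, and rationals $\varepsilon,\delta\in(0,1)$. In time (1-2), it either correctly reports that $(\mathcal P)$ is infeasible or returns an algebraic point $x$ with*

$$g_j(x)\le0\quad(j\le p),\qquad a_i^Tx\le b_i+\varepsilon\|a_i\|\quad(i\le m),\qquad P(x)\le\nu+\delta.$$

*Here $\nu=+\infty$ for an infeasible instance.*

**Proof** Choose an integer $U=2^{O(L)}$ with $|P|<U$ on the unit ball. For rational $t$, we can run the scheme with the additional constraint $P(x)-t\le0$. If the report for $t=U$ is negative, then $(\mathcal P)$ is infeasible.

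Otherwise start with $[t_1,t_2]=[-U,U]$ and run the scheme at the midpoint. Replace $t_1$ by the midpoint after a negative report, and replace $t_2$ by it when a point is returned. At all times $t_1<\nu$, and we hold a point of $S\cap K_\varepsilon$ with $P(x)\le t_2$. After $O(L)$ steps, $t_2-t_1\le\delta$. $\square$

The tolerance can be moved from the output to the points with which it is compared.

**Corollary 5.3.** *For the inputs of Theorem 5.2, suppose $S\cap K_{-\varepsilon}\neq\emptyset$. Then in time (1-2) one can find an exactly feasible point $x$ of $(\mathcal P)$ with $P(x)\le\min_{S\cap K_{-\varepsilon}}P+\delta$.*

**Proof** Choose rationals $\beta_i\in[\|a_i\|,2\|a_i\|]$ and replace $b_i$ by $b_i-\varepsilon\beta_i/2$. The new polyhedron contains $K_{-\varepsilon}$, and its $\varepsilon/2$-relaxation lies in $K$. Apply Theorem 5.2 with tolerance $\varepsilon/2$. $\square$

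## §6 Examples

**Example 6.1.** *(The rate in Theorem 3.3 is sharp for fixed $p\ge2$.)* Let $g_2=-g_1$, so that $S$ is the unit sphere, and take $k=n-1$. Then $\Lambda_k=\{\lambda\in\Delta\mid\lambda_1\ge\lambda_2\}$, and $S_k$ is the whole unit ball.

Let $n=dl$ with $l\le5^d$, and split the coordinates into $l$ blocks of size $d$. As rows of $A$, take a $\frac12$-net of $5^d$ unit vectors on the sphere of each block. Put $b=0$. Then $m=l\,5^d$, so $\ln m<4d$, and $0\in S_k\cap K$.

Every block of a point of $K_\varepsilon$ has norm at most $2\varepsilon$. So $S$ meets $K_\varepsilon$ only if

$$\varepsilon\ge\frac1{2\sqrt l}\ge\frac14\sqrt{\frac{\ln m}{k+1}} .$$

**Example 6.2.** *(The negative eigenspace moves, and exactness matters.)* Let $n\ge4$ and $D=\operatorname{diag}(1/n,2/n,\dots,1)$. Consider the equations

$$\|x\|^2=1,\qquad x^TDx=s,\qquad x^TD^2x=s^2$$

in the variables $(x,s)$. Written as pairs of inequalities, with a redundant ball and after scaling, they have the form (1-1). They imply $\|(D-sI)x\|^2=0$. So $S$ consists of the $2n$ points $(\pm e_i,i/n)$.

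For all real $t$ and $\tau$, the function

$$x^T\big((D-tI)^2-\tau I\big)x-(s-t)^2+\tau$$

is a linear combination of the three equations. Its index is at most 2 when $0\le\tau\le1/(4n^2)$. At a point of $S_2$, take $t=s$. Then $\tau=0$ gives $(D-sI)x=0$, and $\tau=1/(4n^2)$ gives $\|x\|\ge1$. The constraint $\|x\|^2\le1$ has index 0. Hence $S_2=S$.

For $t=i/n$ and $\tau=1/(4n^2)$, the negative eigenspace contains $e_i$. These two-dimensional eigenspaces together span the whole space, so no fixed subspace of small dimension contains them all. This is the reason for Lemma 4.1.

Now add the linear constraints $|x_i|\le\frac12$. Every point of $S$ violates one of them by $\frac12$. On the other hand, let $x$ have four consecutive entries equal to $\frac12$ and the others zero, and put $s=x^TDx$. This point satisfies the linear constraints and the first two equations. It misses the third by only $5/(4n^2)$. For large $n$, a method with a fixed tolerance on the quadratic constraints may accept this instance. Our scheme rejects it for every sufficiently small fixed $\varepsilon$.

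## §7 Conclusions

We have replaced the definiteness condition of the canonical dual by a bound on the index. For a fixed number of quadratic constraints, index $O(\varepsilon^{-2}\log m)$ is large enough for boundarification to succeed with linear tolerance $\varepsilon$. For fixed $\varepsilon$, it is also small enough for the relevant stationary points to be located in polynomial time. As a result, such a program over the unit ball can be solved with exact quadratic constraints and any number of approximately satisfied linear constraints.

The scheme relies on real algebraic subroutines and is not proposed for practical use. We do not claim that the exponent in (1-2) is optimal, and it would be interesting to reduce its factor $p^2$. We also leave open whether the $m$ approximately satisfied constraints may themselves be quadratic while the first $p$ remain exact.
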